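# A SHORT PROOF OF THE WANG–GU THEOREM ON GENERALIZED MIXED EQUILIBRIUM PROBLEMS AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Gu gave a necessary and sufficient condition for an extragradient-like scheme with summable step sizes to converge strongly, in a Hilbert space, to a common solution of a generalized mixed equilibrium problem, a variational inequality and finitely many fixed point problems. We prove their theorem from one recursive inequality and one weak compactness argument. The proof shows that, under their standing hypotheses, the iterates converge whenever they are defined, to a limit that does not depend on the variational inequality. Their condition says exactly that this limit solves the variational inequality. Their assumptions on differences of consecutive parameters are not needed.

*2020 Mathematics Subject Classification.* 47H09, 47H10, 47J25.

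*Key words and phrases.* Generalized mixed equilibrium problem, nonexpansive mapping, $S$-mapping, variational inequality, strong convergence.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, $P_C$ is the metric projection onto $C$, and $\operatorname{Fix}(T)$ is the fixed point set of a mapping $T$. Given $\Theta:C\times C\to\mathbb R$, a proper function $\varphi:C\to\mathbb R\cup\{+\infty\}$ and $F:C\to H$, the generalized mixed equilibrium problem of Peng and Yao [15] asks for $x\in\operatorname{dom}\varphi$ with

$$\Theta(x,y)+\varphi(y)-\varphi(x)+\langle Fx,y-x\rangle\ge0,\quad\forall\,y\in C.\tag{1.1}$$

We write $GMEP$ for its solution set. The choice $\Theta=0$, $\varphi=0$, $F=A$ gives the variational inequality for $A$, with solution set $VI(C,A)$.

Extending the $W$-mapping of Atsushiba and Takahashi, Kangtunyakarn and Suantai [13] combined mappings $T_1,\dots,T_N$ into the $S$-mapping $S_n=U_{n,N}$, where

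$$U_{n,0}=I,\qquad U_{n,j}=\alpha_1^{n,j}T_jU_{n,j-1}+\alpha_2^{n,j}U_{n,j-1}+\alpha_3^{n,j}I\quad(1\le j\le N),\tag{1.2}$$

and the three weights are nonnegative with sum $1$. Wang and Gu [17] joined this construction to the extragradient-like method of Ceng and Yao [10]. Their scheme starts from $x_1\in C$ and determines $u_n\in\operatorname{dom}\varphi$, $y_n$ and $x_{n+1}$ by

$$\begin{cases}\Theta(u_n,y)+\varphi(y)-\varphi(u_n)+\langle Fx_n,y-u_n\rangle+\dfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall\,y\in C,\\[2pt] y_n=(1-\xi_n)u_n+\xi_nP_C(u_n-\gamma_nAu_n),\\[2pt] x_{n+1}=\alpha_n\gamma f(y_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nB)S_nP_C(u_n-\gamma_nAy_n).\end{cases}\tag{1.3}$$

The *standing assumptions* are the following; definitions are recalled in Section 2.

- $\Theta$ satisfies (H1)–(H4), and $\varphi$ is proper, convex and lower semicontinuous.
- $F$ is $\alpha$-inverse-strongly monotone, $A:C\to H$ is $k$-Lipschitz, and $T_1,\dots,T_N:C\to H$ are nonexpansive.
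- $f:C\to C$ is $\theta$-Lipschitz with $0<\theta<1$, $B$ is a bounded linear operator on $H$ with $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$, and $0<\gamma<\bar\gamma/\theta$.
- $\alpha_n,\beta_n,\gamma_n,\xi_n\in[0,1]$, $r_n\in(0,2\alpha)$, and the conditions below hold.

(C0) $\inf_n\alpha_1^{n,j}>0$ for $j\le N$, and $\sup_n\alpha_1^{n,j}<1$ for $j<N$;

(C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(C2) $0<\liminf\beta_n\le\limsup\beta_n<1$;

(C3) $\sum\gamma_n<\infty$;

(C4) $0<\liminf r_n\le\limsup r_n<2\alpha$.

As in [17], the expressions in (1.2) and (1.3) are understood to be defined. Thus $U_{n,j}(C)\subset C$ for $j<N$, and each $x_n$ lies in the domain of $F$. Since (1.3) does not itself force $x_n\in C$, we allow this domain to be $C$ or any larger set, such as $H$. Put

$$G=B-\gamma f,\qquad\Omega_0=GMEP\cap\bigcap_{j=1}^N\operatorname{Fix}(T_j),\qquad\Omega=\Omega_0\cap VI(C,A).$$

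**Theorem 1.1** ([17, Theorem 3.1]). *In addition to the standing assumptions, let $A$ be monotone, let $\Omega\ne\emptyset$, let (A1) or (A2) of Section 2 hold, and suppose that*

(C5) *$r_{n+1}-r_n\to0$ and, for every $j$, $\alpha_i^{n+1,j}-\alpha_i^{n,j}\to0$ $(i=1,3)$ and $\sup_n\alpha_i^{n,j}<1$ $(i=2,3)$.*

*Let $z$ be the unique point of $\Omega$ with $\langle Gz,w-z\rangle\ge0$ for all $w\in\Omega$, that is, $z=P_\Omega(I-B+\gamma f)z$. Then $\{x_n\}$, $\{y_n\}$ and $\{u_n\}$ converge strongly to $z$ if and only if*

$$\{Au_n\}\text{ is bounded}\quad\text{and}\quad\liminf_{n\to\infty}\langle Au_n,y-u_n\rangle\ge0,\quad\forall\,y\in C.\tag{1.4}$$

The proof in [17], the only one known to us, first bounds the iterates. It then compares consecutive resolvents and $S$-mappings in order to obtain $x_{n+1}-x_n\to0$ from Suzuki's lemma, shows one by one that several residuals vanish, and uses a maximal monotone extension of $A$.

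More economical methods exist for related schemes. Maingé's lemma [14] and its reformulation by Saejung and Yotkaew [16] replace the comparison of consecutive steps by an analysis of the indices at which the error fails to decrease. Convergence theorems for general sequences of operators are given by Aoyama and Kohsaka [2] and Aoyama and Toyoda [3]; see also Barros et al. [5] for Halpern's iteration in $\mathbb R^n$. Aoyama and Kimura [1] transfer convergence from Halpern's iteration to Yamada's hybrid steepest descent method [19]. Stability under summable errors is also familiar [11, 18]. To reach (1.3) along these lines, one would need a Halpern-type theorem, a verification of its hypotheses for the composite operators, a transfer argument and a perturbation argument.

Two questions suggest themselves. (I) Is there a direct proof of Theorem 1.1 that needs neither comparison of consecutive steps nor this chain of reductions? (II) What do the iterates do when (1.4) or (C5) fails? Section 3 answers both. All the residuals are controlled by one number, the diameter of a set of $N+2$ points, and this yields convergence to a point of $\Omega_0$ that does not depend on $A$.

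## 2. Preliminaries

A mapping is nonexpansive if it is $1$-Lipschitz. A mapping $F$ is monotone if $\langle Fx-Fy,x-y\rangle\ge0$ on its domain. It is $\alpha$-inverse-strongly monotone, with $\alpha>0$, if $\langle Fx-Fy,x-y\rangle\ge\alpha\|Fx-Fy\|^2$; it is then monotone and $1/\alpha$-Lipschitz. The conditions on $\Theta$ are, for all $x,y\in C$:

(H1) $\Theta(x,x)=0$;

(H2) $\Theta(x,y)+\Theta(y,x)\le0$;

(H3) $\Theta(\cdot,y)$ is weakly upper semicontinuous;

(H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

Write $E=\operatorname{dom}\varphi$. The next two conditions serve only to produce $u_n$ (see Remark 3.2) and play no part in the convergence proof.

(A1) For all $x\in H$ and $r>0$ there is $y\in E$ such that $\Theta(u,y)+\varphi(y)-\varphi(u)+\frac1r\langle y-u,u-x\rangle<0$ for all $u\in C$ outside a bounded set.

(A2) $C$ is bounded.

We use the identity

$$\|ax+(1-a)y\|^2=a\|x\|^2+(1-a)\|y\|^2-a(1-a)\|x-y\|^2\tag{2.1}$$

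and two textbook facts (see [6]).

**(F1)** If $T:C\to H$ is nonexpansive, then $\operatorname{Fix}(T)$ is closed and convex. If moreover $u_n\in C$, $u_n\rightharpoonup w$ and $u_n-Tu_n\to0$, then $Tw=w$. Indeed, $\|w-Tw\|^2=\lim(\|u_n-Tw\|^2-\|u_n-w\|^2)\le0$.

**(F2)** Let $G:C\to H$ be $L$-Lipschitz and satisfy, for some $\mu>0$,

$$\langle Gx-Gy,x-y\rangle\ge\mu\|x-y\|^2,\quad\forall\,x,y\in C.\tag{2.2}$$

Then each nonempty closed convex $K\subset C$ contains exactly one point $p$ with $\langle Gp,w-p\rangle\ge0$ for all $w\in K$. Indeed, for any $\lambda>0$ this condition means $p=P_K(p-\lambda Gp)$, and $P_K(I-\lambda G)$ is a contraction of $K$ when $\lambda=\mu/L^2$.

Fact (F2) applies to $G=B-\gamma f$ with $\mu=\bar\gamma-\gamma\theta$.

For $x\in E$ and $y\in C$, let $\Phi(x,y)$ denote the left side of (1.1). The function $\Phi(x,\cdot)$ is convex and lower semicontinuous, hence weakly lower semicontinuous. If $F$ is monotone, then (H2) gives $\Phi(x,y)+\Phi(y,x)\le0$ on $E\times E$. The first lemma is Minty's classical argument in its form for bifunctions (cf. [7]).

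**Lemma 2.1.** *Let $\Theta$ and $\varphi$ be as in the standing assumptions, and let $F$ be monotone and continuous. Then*

$$GMEP=\{w\in C:\Phi(y,w)\le0\ \text{ for all }y\in E\}.$$

*In particular, $GMEP$ is closed and convex.*

*Proof.* The inclusion $\subset$ follows from $\Phi(y,w)\le-\Phi(w,y)$. Let $w$ belong to the right side, so that $w\in E$. For $y\in E$, $0<t<1$ and $y_t=ty+(1-t)w$,

$$0=\Phi(y_t,y_t)\le t\Phi(y_t,y)+(1-t)\Phi(y_t,w)\le t\Phi(y_t,y).$$

Divide by $t$ and let $t\to0$. Since $\Phi(\cdot,y)$ is upper semicontinuous on $E$, we get $\Phi(w,y)\ge0$. For $y\notin E$ this inequality is trivial. □

The second lemma is an elementary variant of [18, Lemma 2.5].

**Lemma 2.2.** *Let $b_n,\lambda_n,\delta_n\ge0$, $\sum\lambda_n=\infty$ and $\sum\delta_n<\infty$. If $\lambda_n\le1$ and $b_{n+1}\le(1-\lambda_n)b_n+\delta_n(1+b_n)$ for all large $n$, then $b_n\to0$.*

*Proof.* Eventually $1+b_{n+1}\le(1+\delta_n)(1+b_n)$, so $R=\sup(1+b_n)<\infty$. For large $m$ and $n\ge m$, it follows that $b_{n+1}\le b_m\prod_{i=m}^n(1-\lambda_i)+R\sum_{i\ge m}\delta_i$. Let $n\to\infty$ and then $m\to\infty$. □

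## 3. Strong convergence theorems

**Theorem 3.1.** *Let the standing assumptions hold, let $\Omega_0\ne\emptyset$, and let $\{x_n\}$, $\{y_n\}$, $\{u_n\}$ satisfy (1.3). Then all three sequences converge strongly to the unique $p\in\Omega_0$ such that*

$$\langle Gp,w-p\rangle\ge0,\quad\forall\,w\in\Omega_0.\tag{3.1}$$

*Proof.* The point $p$ exists and is unique by (F1), Lemma 2.1 and (F2). Put $s_n=\|x_n-p\|$, $v_n=\beta_nx_n+(1-\beta_n)S_nu_n$, and

$$K_{n,j}=\operatorname{conv}\big(\{x_n,u_n\}\cup\{T_iU_{n,i-1}u_n:1\le i\le j\}\big),\qquad d_n=\operatorname{diam}K_{n,N}.$$

By induction on $j$, the mapping $U_{n,j}$ is nonexpansive, fixes $p$, and satisfies $U_{n,j}u_n\in K_{n,j}$. Hence $x_n$, $u_n$, $S_nu_n$ and $v_n$ are within $d_n$ of one another, and

$$\|T_ju_n-u_n\|\le\|u_n-U_{n,j-1}u_n\|+\|T_jU_{n,j-1}u_n-u_n\|\le2d_n.\tag{3.2}$$

**Step 1.** *There is $c>0$ such that, for all large $n$,*

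$$\|v_n-p\|^2\le s_n^2-cd_n^2.\tag{3.3}$$

Let $g_0=\|x_n-u_n\|$ and $h=Fx_n-Fp$. Add the first line of (1.3) with $y=p$ to (1.1) with $x=p$, $y=u_n$. By (H2) and inverse strong monotonicity,

$$\langle x_n-u_n,u_n-p\rangle\ge r_n\langle h,u_n-p\rangle\ge r_n\big(\alpha\|h\|^2-\|h\|g_0\big)\ge-\frac{r_n}{4\alpha}g_0^2.$$

Therefore

$$s_n^2-\|u_n-p\|^2=g_0^2+2\langle x_n-u_n,u_n-p\rangle\ge\Big(1-\frac{r_n}{2\alpha}\Big)g_0^2.\tag{3.4}$$

In particular $\|u_n-p\|\le s_n$. So $K_{n,N}$ lies in the closed ball of radius $s_n$ about $p$, and $d_n\le2s_n$.

Set $q_j=U_{n,j}u_n$ for $0\le j<N$, and $q_N=v_n$. By (1.2),

$$q_j=a_jT_jq_{j-1}+(1-a_j)w_j\quad\text{for some }w_j\in K_{n,j-1}\qquad(1\le j\le N),$$

where $a_j=\alpha_1^{n,j}$ for $j<N$ and $a_N=(1-\beta_n)\alpha_1^{n,N}$. By (C0), (C2) and (C4), there is $\eta>0$ such that $a_1,\dots,a_N$ and $r_n/(2\alpha)$ lie in $[\eta,1-\eta]$ for all large $n$.

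Let $g_j=\|T_jq_{j-1}-w_j\|$ for $j\ge1$, and let $\Delta_j=s_n^2-\|q_j-p\|^2\ge0$. Then (3.4) gives $\Delta_0\ge\eta g_0^2$. Since $\|T_jq_{j-1}-p\|\le\|q_{j-1}-p\|$ and $\|w_j-p\|\le s_n$, identity (2.1) gives $\Delta_j\ge\eta\Delta_{j-1}+\eta^2g_j^2$. Thus

$$\Delta_N\ge\eta^{N+1}(g_0^2+\dots+g_N^2).$$

The set $K_{n,j}$ is the convex hull of $K_{n,j-1}$ and a point within $g_j$ of it, so $d_n\le g_0+\dots+g_N$. By the Cauchy–Schwarz inequality, (3.3) holds with $c=\eta^{N+1}/(N+1)$.

**Step 2.** *There is $M>0$ such that, for all large $n$,*

$$s_{n+1}^2\le(1-2\mu\alpha_n)s_n^2-\frac c2d_n^2+2\alpha_n\langle Gp,p-u_n\rangle+M(\alpha_n^2+\gamma_n)(1+s_n^2).\tag{3.5}$$

Let $\rho_n=(1+s_n^2)^{1/2}$; the constants in $O(\cdot)$ do not depend on $n$. Since $A$ and $G$ are Lipschitz and $\|u_n-p\|\le s_n$, both $\|Au_n\|$ and $\|Gu_n\|$ are $O(\rho_n)$. Let $t_n=P_C(u_n-\gamma_nAy_n)$. From $u_n=P_Cu_n$ we get

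$$\|y_n-u_n\|\le\gamma_n\|Au_n\|,\qquad\|t_n-u_n\|\le\gamma_n\|Ay_n\|\le(1+k)\gamma_n\|Au_n\|.\tag{3.6}$$

In the last line of (1.3), replace $y_n$ and $t_n$ by $u_n$, and then $BS_nu_n$ by $Bu_n$. This gives

$$x_{n+1}=v_n-\alpha_nGu_n+e_n,\qquad\|e_n\|=O(\gamma_n\rho_n+\alpha_nd_n).$$

In particular, $\|x_{n+1}-v_n\|^2=O((\alpha_n^2+\gamma_n)\rho_n^2)$. Using (3.3) and $\|v_n-u_n\|\le d_n$, we obtain

$$\begin{aligned}s_{n+1}^2&=\|v_n-p\|^2+2\langle e_n-\alpha_nGu_n,v_n-p\rangle+\|x_{n+1}-v_n\|^2\\&\le s_n^2-cd_n^2-2\alpha_n\langle Gu_n,u_n-p\rangle+O\big(\alpha_nd_n\rho_n+(\alpha_n^2+\gamma_n)\rho_n^2\big).\end{aligned}$$

By (2.2) and $\|x_n-u_n\|\le d_n$,

$$\langle Gu_n,u_n-p\rangle\ge\langle Gp,u_n-p\rangle+\mu(s_n^2-2s_nd_n).$$

Substitute this, and bound the terms $O(\alpha_nd_n\rho_n)$ by $\frac c2d_n^2+O(\alpha_n^2\rho_n^2)$ using Young's inequality. The result is (3.5).

**Step 3.** *For each $\varepsilon\in(0,1]$ and all large $n$,*

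$$s_{n+1}^2-\varepsilon\le(1-\mu\alpha_n)(s_n^2-\varepsilon)+M\gamma_n(1+s_n^2).\tag{3.7}$$

Suppose that (3.7) fails on an infinite set $J$ of indices. For large $n\in J$, comparison with (3.5) shows that $\alpha_n>0$ and

$$\mu\varepsilon+\mu s_n^2+\frac{c\,d_n^2}{2\alpha_n}<2\langle Gp,p-u_n\rangle+M\alpha_n(1+s_n^2).\tag{3.8}$$

The right side is eventually at most $2\|Gp\|s_n+\frac\mu2(1+s_n^2)$, so $s_n$ is bounded on $J$. Then (3.8) gives $d_n^2=O(\alpha_n)\to0$ along $J$. Passing to an infinite subset of $J$, we may assume $u_n\rightharpoonup w\in C$.

By (3.2) and (F1), every $T_j$ fixes $w$. For $y\in E$, the first line of (1.3) and (C4) give, along $J$,

$$\Phi(y,u_n)\le-\Phi(u_n,y)\le\Big\langle Fx_n-Fu_n+\frac{u_n-x_n}{r_n},\,y-u_n\Big\rangle\le\Big(\frac1\alpha+\frac1{r_n}\Big)d_n\|y-u_n\|\to0.$$

Hence $\Phi(y,w)\le0$, and $w\in\Omega_0$ by Lemma 2.1. Letting $n\to\infty$ along $J$ in (3.8) yields $\mu\varepsilon\le2\langle Gp,p-w\rangle$, which contradicts (3.1). This proves (3.7).

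By (3.7), Lemma 2.2 applies to $b_n=\max\{s_n^2-\varepsilon,0\}$ with $\lambda_n=\mu\alpha_n$ and $\delta_n=2M\gamma_n$. So $\limsup s_n^2\le\varepsilon$ for every $\varepsilon\in(0,1]$, that is, $x_n\to p$. Finally, $u_n\to p$ by (3.4), and $y_n\to p$ by (3.6). □

The theorem of Wang and Gu is an immediate consequence.

*Proof of Theorem 1.1.* Lemma 2.1 with $\Theta=0$, $\varphi=0$, $F=A$ shows that $VI(C,A)$ is closed and convex. Hence so is $\Omega$, and (F2) provides $z$ together with its projection formula.

By Theorem 3.1 the three sequences converge strongly to $p$. So $\{Au_n\}$ is bounded, and

$$\langle Au_n,y-u_n\rangle\to\langle Ap,y-p\rangle,\quad\forall\,y\in C.$$

Thus (1.4) holds if and only if $p\in\Omega$. Since $\Omega\subset\Omega_0$, (3.1) and the uniqueness of $z$ show that $p\in\Omega$ if and only if $p=z$. □

**Remark 3.2.** For completeness, we recall the standard reason why (A1) or (A2) produces $u_n$. Let $\Psi(u,y)$, for $u\in C$ and $y\in E$, be the expression in (A1) with $x=x_n-r_nFx_n$ and $r=r_n$. The sets $Q_y=\{u\in C:\Psi(u,y)\ge0\}$ are weakly closed, and one of them is bounded, hence weakly compact. Since $\Psi(u,\cdot)$ is convex and $\Psi(u,u)=0$ for $u\in E$, the convex hull of any finite set $Y\subset E$ is covered by the $Q_y$ with $y\in Y$. Fan's lemma [12] states that, in a Hausdorff topological vector space, closed sets with this covering property have a common point if one of them is compact. That point is $u_n$. It is unique, as one sees by adding the inequalities for two solutions and using (H2).

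**Remark 3.3.** The first half of (1.4) is automatic, but the second is not. Take $H=C=\mathbb R$, $N=1$, $T_1=A=B=I$, $\Theta=0$, $\varphi=0$, $F=0$, $f\equiv1$ and $\gamma=1$. Then $\Omega=\{0\}$ and $\Omega_0=\mathbb R$, and the iterates converge to $p=1$.

**Remark 3.4.** The proof compares with earlier arguments as follows.

(i) It does not use (C5), any estimate of $S_{n+1}-S_n$ or $u_{n+1}-u_n$, Suzuki's lemma, the description of $\operatorname{Fix}(S_n)$ from [13], or maximal monotonicity. It also avoids the bound $\|I-\rho B\|\le1-\rho\bar\gamma$ used in [17], so $B$ need not be self-adjoint.

(ii) Unlike a proof assembled from [1, 3, 14], it needs no auxiliary iteration and no analysis of whether $\{s_n\}$ is eventually monotone. Nor is there a preliminary proof that the iterates are bounded. The three terms on the left of (3.8) supply, respectively, the contradiction, boundedness on $J$, and the vanishing of all residuals on $J$.

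(iii) Several ingredients are borrowed. Inequality (3.3) is a quantitative instance of the principle, going back to Bruck and Reich [8], that averaged mappings and their compositions are strongly nonexpansive; see also [9]. Related residual estimates for $W$-mappings appear in [4]. Keeping the negative residual term and examining only unfavourable indices follows the idea of [14, 16]. Dividing that term by $\alpha_n$ is likewise a known device for Halpern-type methods. The simplification here comes from treating the extragradient steps as summable errors, measuring all residuals by the diameter $d_n$, and reducing the limit argument to (3.8).
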